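# The Extended Semidefinite Linear Complementarity Problem: Global Descent under Copositivity and Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibata, Yamashita and Fukushima proved that, for a feasible extended semidefinite linear complementarity problem (XSDLCP) satisfying a copositivity condition, every stationary point of a Fischer-Burmeister merit function $f$ is a solution. Such a point need not exist, and we show that gradient descent on $f$ can fail even when it does. We divide $f$ by a weight built from one feasible point. Under feasibility and copositivity alone, the stationary points of the quotient are solutions, and a gradient method for the quotient finds a point with $f\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, with no explicit dependence on the dimensions. The same holds for the implicit Lagrangian, without strict copositivity. For an affine weight, used on a half-space, the $j$th iterate has merit value $O(j^{-1/2})$, and the iterates converge to a solution if the feasible point is positive definite. In the Fischer-Burmeister case, this order is the best possible for merit functions dominating $f$ and methods with sufficient decrease.

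**Key words.** extended semidefinite linear complementarity problem, merit function, stationary point, iteration complexity, existence of solutions

## 1. Introduction

Let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices with $\langle x,y\rangle=\mathrm{tr}[xy]$, and let $\mathcal K^m$ be its positive semidefinite cone. The extended semidefinite linear complementarity problem asks for a pair $z=(x,y)$ with

$$[\text{XSDLCP}]\qquad Mx-Ny\in C,\quad x\in\mathcal K^m,\quad y\in\mathcal K^m,\quad \langle x,y\rangle=0.$$

Here $C=\{u\in\mathcal S^n\mid Au-b\in\mathcal K^k\}$, the mappings $M,N:\mathcal S^m\to\mathcal S^n$ and $A:\mathcal S^n\to\mathcal S^k$ are linear, and $b\in\mathcal S^k$. A pair satisfying the first three conditions is called feasible.

Shibata, Yamashita and Fukushima [14] introduced this problem as a matrix version of the extended linear complementarity problem (XLCP) of Mangasarian and Pang [11]. Building on Solodov [16] and Tseng [17], they studied the merit function

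$$f(z):=p(z)+\psi(z),\qquad p(z):=\tfrac12\|[b-Tz]_+\|^2,\qquad Tz:=A(Mx-Ny), \tag{1.1}$$

where $[\cdot]_+$ is the projection onto the semidefinite cone. The term $\psi$ is the squared Fischer-Burmeister function

$$\psi_1(z):=\tfrac12\|\phi(z)\|^2,\qquad \phi(z):=(x^2+y^2)^{1/2}-x-y,$$

or the implicit Lagrangian [12] with parameter $\alpha>1$,

$$\psi_2(z):=\langle x,y\rangle+\frac1{2\alpha}\left(\|[x-\alpha y]_+\|^2-\|x\|^2+\|[y-\alpha x]_+\|^2-\|y\|^2\right).$$

Their main result [14, Theorem 3.2] assumes that XSDLCP is feasible and that $MN^*$ is copositive on the dual $(0^+C)^*$ of the recession cone of $C$, that is, $\langle v,MN^*v\rangle\ge0$ there. It concludes that, for $\psi=\psi_1$, all stationary points of $f$ are solutions. For $\psi=\psi_2$ they require strict copositivity [14, Theorem 3.3]. Copositivity does not make the problem convex: already the scalar constraint $x-y\ge-1$ gives a nonconvex solution set.

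For XLCP, further structural and stationary point results were obtained by Gowda [8] and by Andreani and Martínez [1]. Ye [19] bounded the complexity of a potential reduction method for the polyhedral problem. Pan and Chen [13] proved stationary point theorems for second-order cones and analyzed a proximal gradient method, with a linear rate under a local error bound. A stationary point theorem does not control unbounded iterates, a difficulty studied by Fukushima and Pang [7]. For XSDLCP it cannot be avoided, because a feasible copositive problem may have no solution. We know of no earlier convergence rate for XSDLCP under the hypotheses of [14, Theorem 3.2] alone.

We obtain such a rate under the following assumption.

**(H)** XSDLCP is feasible, and $MN^*$ is copositive on $C^*:=\{v\mid\langle v,u\rangle\ge0\text{ for all }u\in C\}$.

Since $C^*\subseteq(0^+C)^*$, the hypotheses of [14] imply (H). Fix a feasible point $\bar z=(\bar x,\bar y)$ and numbers $\beta>\langle\bar x,\bar y\rangle$ and $\eta\in[0,\beta]$. We propose the merit function

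$$h(z):=\frac{f(z)}{\omega(s(z))},\qquad s(z):=\beta-\langle\bar y,x\rangle-\langle\bar x,y\rangle. \tag{1.2}$$

If $\eta=0$, we take $\omega(s)=s$ for $s>0$, and the domain $D$ of $h$ is $\{z\mid s(z)>0\}$. If $\eta>0$, we take

$$\omega(s):=\begin{cases}s,& s\ge\eta,\\ \eta\exp\big(1-\exp(1-s/\eta)\big),& s<\eta,\end{cases}$$

and $D$ is the whole space. Under (H), and for both choices of $\psi$, we prove the following.

1. Every stationary point of $h$ solves XSDLCP. This follows from an inequality valid at every nonsolution in $D$ (Theorem 3.2).
2. From every point of $D$, a gradient method for $h$ produces a point with $f=O(j^{-1/2})$ within $j$ iterations (Theorems 4.1 and 4.2). We assume neither solvability, strict feasibility, bounded level sets nor an error bound.
3. If $\eta=0$ and $\bar x,\bar y$ are positive definite, the iterates converge to a solution (Theorem 4.3).

For example, with $\psi=\psi_1$, $\eta=0$, $z^0=\bar z$ and a suitable $\beta$, the iterates satisfy

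$$f(z^j)\le70\,\|\bar z\|^2\sqrt{(12+\|T\|^2)/j}.$$

The same order is attainable when no feasible point is known in advance (Corollary 4.1).

Two ingredients are familiar. The linear form in (1.2) is the standard tool for bounding iterates in monotone problems; see, e.g., [9]. Treating a ratio through a parametric difference goes back to Dinkelbach [6], and gradient steps for ratios appear in [4]. The new point is the interaction of this linear form with copositivity.

Section 2 collects estimates for $\psi$ and $\omega$. Section 3 proves the main inequality, and Section 4 derives convergence and existence results. Section 5 shows that the weight cannot be omitted and that the exponent $1/2$ is sharp.

We give $\mathcal S^m\times\mathcal S^m$ the product inner product and write

$$\mathcal K:=\mathcal K^m\times\mathcal K^m,\qquad J(x,y):=(y,x),\qquad \pi(x,y):=\langle x,y\rangle,\qquad \theta:=\beta-\pi(\bar z)>0.$$

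Thus $s(z)=\beta-\langle J\bar z,z\rangle$, $|\pi(z)|\le\frac12\|z\|^2$ and $\pi(z+w)=\pi(z)+\langle Jz,w\rangle+\pi(w)$. The symbol $\preceq$ denotes the semidefinite order, $\|T\|$ is the operator norm, and $[\cdot]_+$ acts on pairs componentwise.

## 2. Basic results

Throughout, $\psi$ is $\psi_1$ or $\psi_2$. The first lemma is due to Tseng [17]; see also [14, Lemmas 2.1–2.3].

**Lemma 2.1**

**(a)** *We have $\psi\ge0$, and $\psi(z)=0$ exactly when $z\in\mathcal K$ and $\pi(z)=0$.*

**(b)** *The function $\psi$ is differentiable and $\pi(\nabla\psi(z))\ge0$. For $\psi=\psi_1$, equality holds only if $\psi_1(z)=0$.* □

Since $\psi$ is positively homogeneous of degree two, we also have $\langle\nabla\psi(z),z\rangle=2\psi(z)$.

Estimates like (a) below are standard; see, e.g., [5]. Lipschitz continuity of $\nabla\psi_1$ was proved in [15]. We need only a one-sided bound, and include a proof to make the constants explicit.

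**Lemma 2.2** *Let $(\kappa,\nu):=(2,12)$ for $\psi_1$ and $(\kappa,\nu):=(\sqrt{2/(\alpha-1)},\,\alpha+1)$ for $\psi_2$. Then*

**(a)** *$\mathrm{dist}(z,\mathcal K)\le\kappa\sqrt{\psi(z)}$ for all $z$;*

**(b)** *the function $\frac\nu2\|z\|^2-\psi(z)$ is convex.*

**Proof.** Completing squares gives

$$\psi_2(z)=\min_{w\in\mathcal K}\left\{\pi(w)-\pi(z-w)+\tfrac\alpha2\|z-w\|^2\right\}.$$

The expression in braces is at least $\frac{\alpha-1}2\|z-w\|^2$, and its Hessian in $z$ has eigenvalues $\alpha\pm1$. This proves (a) and (b) for $\psi_2$.

Operator monotonicity of the square root gives $x,y\preceq(x^2+y^2)^{1/2}$. Hence

$$(x+\phi(z),\,y+\phi(z))\in\mathcal K, \tag{2.1}$$

which proves (a) for $\psi_1$.

For (b), let $\delta>0$, $c:=(x^2+y^2+\delta I)^{1/2}$ and $\psi^\delta:=\frac12\|c-x-y\|^2$. Denote derivatives in a direction $d=(u,v)$ by primes, and put $W:=c^{-1}(xu+yv)$. Then

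$$cc'+c'c=cW+W^Tc,\qquad cc''+c''c=2\big(u^2+v^2-(c')^2\big).$$

Since $c^{-1}(x^2+y^2)c^{-1}\preceq I$, the Frobenius norm of $W$ is at most $\|d\|$. In an eigenbasis of $c$, the entry $c'_{il}$ is a convex combination of $W_{il}$ and $W_{li}$. Thus $\|c'\|^2\le2\|d\|^2$, a form of the Araki-Yamagami inequality [2].

Let

$$g:=\int_0^\infty\exp(-\tau c)\,(c-x-y)\exp(-\tau c)\,d\tau,$$

so that $cg+gc=c-x-y$. From $(x+y)^2\preceq2c^2$ we get $\pm(x+y)\preceq\sqrt2\,c$, and hence $(1-\sqrt2)I\preceq2g\preceq(1+\sqrt2)I$. Therefore

$$\begin{aligned}(\psi^\delta)''&=\|c'-u-v\|^2+2\langle g,\,u^2+v^2-(c')^2\rangle\\&\le\big(8+(1+\sqrt2)+2(\sqrt2-1)\big)\|d\|^2\le12\|d\|^2.\end{aligned}$$

So $6\|z\|^2-\psi^\delta(z)$ is convex, and we let $\delta\to0$. □

A differentiable convex function is continuously differentiable, so $\psi$ is continuously differentiable. The penalty $p$ is convex with gradient $-T^*[b-Tz]_+$ [14, Lemma 2.5], and this gradient has Lipschitz constant $\|T\|^2$. With $L:=\nu+\|T\|^2$, we obtain

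$$f(z+d)\le f(z)+\langle\nabla f(z),d\rangle+\tfrac L2\|d\|^2. \tag{2.2}$$

The same inequality holds for $\psi$ with $\nu$ in place of $L$. Minimizing over $d$ and using nonnegativity gives

$$\|\nabla\psi(z)\|^2\le2\nu\psi(z),\qquad\|\nabla f(z)\|^2\le2Lf(z). \tag{2.3}$$

**Lemma 2.3**

**(a)** *On its domain, $\omega$ is positive, convex and continuously differentiable, with $0<\omega'\le1$ and $s\omega'(s)\le\omega(s)\le\max\{s,\eta\}$.*

**(b)** *Let $0<\eta\le\bar\omega$. Wherever $\omega\le\bar\omega$, we have*

$$(\omega')^2\le\frac{2\omega}\eta,\qquad\frac{\omega'}\omega\ge\frac{2+\log(\bar\omega/\omega)}{\bar\omega\,(2+\log(\bar\omega/\eta))}.$$

**Proof.** All the inequalities are immediate for $s\ge\eta$. For $\eta>0$ and $s<\eta$, put $r:=\omega/\eta\in(0,1)$. Then $\omega'=r(1-\log r)$, which is positive and increases to $1$ as $s\uparrow\eta$. Hence $\omega$ is convex and continuously differentiable. Convexity gives $\omega(s)\ge s$, and (a) follows.

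The first inequality in (b) follows from $r(1-\log r)^2<2$. The second follows from $\omega'/\omega=(1-\log r)/\eta$ and

$$2+\log(\bar\omega/\omega)\le(2+\log(\bar\omega/\eta))(1-\log r).\qquad\square$$

## 3. Merit functions for XSDLCP

We first record that $h$ is a merit function.

**Theorem 3.1** *The function $h$ is nonnegative and continuously differentiable on $D$, and its zeros are the solutions of XSDLCP in $D$. If $\eta>0$, its zero set is the whole solution set.*

**Proof.** The weight is positive and continuously differentiable by Lemma 2.3 (a). By Lemma 2.1 (a), the nonnegative function $f$ vanishes exactly at the solutions. □

Differentiating (1.2), we find

$$e(z):=\omega(s(z))\nabla h(z)=\nabla f(z)+\lambda(z)J\bar z,\qquad\lambda(z):=h(z)\,\omega'(s(z)). \tag{3.1}$$

The next theorem says that, unless $e(z)$ is large, the descent direction $-e(z)$ decreases $\|z\|$. This will prevent the iterates from escaping to infinity at a positive level of $f$.

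**Theorem 3.2** *Assume (H), and let $z\in D$ satisfy $f(z)>0$. Then $\lambda=\lambda(z)$ is positive, and $e=e(z)$ satisfies*

$$\langle e,z\rangle\ \ge\ \theta\lambda-\frac{\nu+\lambda}{2\lambda^2}\,\|e\|^2. \tag{3.2}$$

*In particular, for both $\psi_1$ and $\psi_2$, all stationary points of $h$ solve XSDLCP.*

**Proof.** Positivity of $\lambda$ follows from Lemma 2.3 (a). Put $G:=\nabla\psi(z)$ and $\mu:=[b-Tz]_+$, so that $e=G-T^*\mu+\lambda J\bar z$. Since $\langle G,z\rangle=2\psi(z)$ and $\langle\mu,b-Tz\rangle=2p(z)$, we have

$$\langle e,z\rangle=2f(z)-\langle\mu,b\rangle+\lambda\langle J\bar z,z\rangle. \tag{3.3}$$

We bound $\langle\mu,b\rangle$ from above. Suppose first that $\langle\mu,b\rangle\ge0$, and let $v:=A^*\mu$. For $u\in C$ we have $\langle v,u\rangle\ge\langle\mu,b\rangle\ge0$. Thus $v\in C^*$, and (H) gives

$$\pi(T^*\mu)=-\langle v,MN^*v\rangle\le0.$$

Feasibility of $\bar z$ gives $\langle T^*\mu,\bar z\rangle\ge\langle\mu,b\rangle$. Applying $\pi$ to both sides of $G-e=T^*\mu-\lambda J\bar z$, we obtain

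$$\pi(G)-\langle JG,e\rangle+\pi(e)\le-\lambda\langle\mu,b\rangle+\lambda^2\pi(\bar z). \tag{3.4}$$

Since $\pi(G)\ge0$, it follows that

$$\langle\mu,b\rangle\le\lambda\pi(\bar z)+\frac{\|G\|\|e\|}\lambda+\frac{\|e\|^2}{2\lambda}. \tag{3.5}$$

The right-hand side is nonnegative, so (3.5) also holds when $\langle\mu,b\rangle<0$.

By (2.3), $\|G\|\|e\|/\lambda\le f(z)+\nu\|e\|^2/(2\lambda^2)$. Substituting this and (3.5) into (3.3) yields

$$\langle e,z\rangle\ge f(z)-\lambda s(z)+\theta\lambda-\frac{\nu+\lambda}{2\lambda^2}\|e\|^2.$$

With $s=s(z)$, Lemma 2.3 (a) gives $f(z)-\lambda s=h(z)(\omega(s)-s\omega'(s))\ge0$. This proves (3.2), which excludes $e=0$. □

**Remark 3.1** The relations (3.3) and (3.4) hold for any $\lambda\ge0$ and $e=\nabla f(z)+\lambda J\bar z$, the latter provided $\langle\mu,b\rangle\ge0$. The case $\lambda=0$, $e=0$ recovers [14, Theorem 3.2]. Indeed, it gives $\langle\mu,b\rangle=2f(z)$ and $\pi(G)\le0$. For $\psi_1$ this forces $G=0$, so $T^*\mu=0$ and $2f(z)\le\langle T^*\mu,\bar z\rangle=0$.

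## 4. Convergence and existence results for XSDLCP

Starting from any $z^0\in D$, consider the gradient method

$$z^{j+1}:=z^j-\frac{\omega(s(z^j))}L\nabla h(z^j)=z^j-\frac1L\big(\nabla f(z^j)+\lambda(z^j)J\bar z\big). \tag{4.1}$$

Each step needs one evaluation of $f$ and $\nabla f$. If an iterate is a solution, the sequence is constant from then on.

Write $f_j,t_j,s_j,\lambda_j,e_j$ for the values of $f,h,s,\lambda,e$ at $z^j$, and set

$$\bar\omega:=2\beta+\kappa^2\|\bar z\|^2t_0,\qquad\Lambda:=\nu+t_0+t_0^2/L.$$

**Lemma 4.1** *Assume (H). The iterates stay in $D$, the sequence $\{t_j\}$ is nonincreasing, and $\omega(s_j)\le\bar\omega$. If $f_j>0$, then*

$$\|e_j\|^2\le2L\,\omega(s_{j+1})(t_j-t_{j+1}), \tag{4.2}$$

$$\|z^{j+1}\|^2+\frac{2\theta\lambda_j}L\le\|z^j\|^2+\frac{\Lambda\|e_j\|^2}{L\lambda_j^2}. \tag{4.3}$$

**Proof.** Let $z^j\in D$ and $f_j>0$. The function $f-\lambda_js$ satisfies (2.2) and has gradient $e_j$ at $z^j$. Hence

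$$f_{j+1}+\frac{\|e_j\|^2}{2L}\le t_j\big(\omega(s_j)+\omega'(s_j)(s_{j+1}-s_j)\big).$$

The left-hand side is positive by Theorem 3.2. If $\eta=0$, the right-hand side equals $t_js_{j+1}$, so $z^{j+1}\in D$. For every $\eta$, convexity bounds the right-hand side by $t_j\omega(s_{j+1})$. This proves (4.2) and the monotonicity of $\{t_j\}$.

If $s_j<\eta$, then $\omega(s_j)\le\eta\le\bar\omega$. Otherwise $f_j=t_js_j$. Since $J\bar z\in\mathcal K$, Lemma 2.2 (a) then gives

$$s_j\le\beta+\kappa\|\bar z\|\sqrt{t_0s_j}\le\beta+\tfrac12s_j+\tfrac12\kappa^2\|\bar z\|^2t_0.$$

Thus $\omega(s_j)=s_j\le\bar\omega$.

Finally, expand $\|z^j-e_j/L\|^2$ and use (3.2) and $\lambda_j\le t_j\le t_0$. This gives (4.3). □

We begin with the affine weight, for which the bound holds at the last iterate.

**Theorem 4.1** *Assume (H), and let $\eta=0$ and $z^0\in D$. Put $B:=\max\{t_0\|z^0\|^2,\,2\bar\omega\Lambda\}$. Then, for all $j\ge1$,*

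$$\frac{f(z^j)}{\bar\omega}\le h(z^j)\le\sqrt{\frac{BL}{2\theta j}},\qquad h(z^j)\,\|z^j\|^2\le B.$$

**Proof.** We may assume $t_j>0$. Here $\lambda_i=t_i$, so for $i<j$ the inequality (4.2) gives

$$\frac{\|e_i\|^2}{L\lambda_i^2}\le2\bar\omega\,\frac{t_i-t_{i+1}}{t_i^2}\le2\bar\omega\left(\frac1{t_{i+1}}-\frac1{t_i}\right).$$

Sum (4.3) over $i<j$, use $t_i\ge t_j$, and multiply by $t_j$. The result is

$$t_j\|z^j\|^2+\frac{2\theta j\,t_j^2}L\le\frac{t_j}{t_0}\,t_0\|z^0\|^2+\left(1-\frac{t_j}{t_0}\right)2\bar\omega\Lambda\le B.$$

Together with $f_j\le\bar\omega t_j$, this proves the theorem. □

The constants can be made absolute, and the feasible point need not be supplied.

**Corollary 4.1** *Assume (H), and let $\psi=\psi_1$.*

**(a)** *Let $\bar z\ne0$, $\eta=0$, $\beta=\frac52\|\bar z\|^2$ and $z^0=\bar z$. Then $f(z^j)\le70\|\bar z\|^2\sqrt{L/j}$ for $j\ge1$. (If $\bar z=0$, it is already a solution.)*

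**(b)** *Let $R$ be the least norm of a feasible point. From $M,N,A,b$ and $j\ge1$ alone, $j$ projected gradient steps followed by $j$ steps of the form (4.1) produce a point $z$ with*

$$f(z)\le560R^2\sqrt{L/j}+R^2L/j.$$

**Proof.** (a) Let $\rho:=\|\bar z\|$. Since $0\le\pi(\bar z)\le\rho^2/2$, we have $\theta\ge2\rho^2$ and $s_0\ge\frac32\rho^2$. The matrices $(\bar x^2+\bar y^2)^{1/2}$ and $\bar x+\bar y$ are positive semidefinite, so

$$f_0\le\tfrac12(\rho^2+\|\bar x+\bar y\|^2)\le\tfrac32\rho^2.$$

Thus $t_0\le1$, $\bar\omega\le9\rho^2$, $\Lambda\le13+\frac1{12}$ and $B\le236\rho^2$. Now apply Theorem 4.1 and $9\sqrt{59}<70$.

(b) Let $w^0:=0$ and $w^{i+1}:=[w^i-\nabla p(w^i)/L]_+$. A feasible point $z^*$ of norm $R$ minimizes the convex function $p$ on $\mathcal K$, with value zero. The standard estimates for the projected gradient method [3, Theorems 10.21 and 10.23] give

$$p(w^j)\le\frac{LR^2}{2j},\qquad\|w^j-z^*\|\le R.$$

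The point $\bar z:=w^j$ has norm at most $2R$. It is feasible for the problem in which $b$ is replaced by $\tilde b:=b-[b-T\bar z]_+$. This replacement enlarges $C$, so it preserves (H).

Let $\tilde f$ be the function (1.1) for the new problem. Part (a) produces $z$ with $\tilde f(z)\le280R^2\sqrt{L/j}$. Since $[\cdot]_+$ is nonexpansive, $f\le2\tilde f+2p(\bar z)$, and the bound follows. □

Next we take $\eta>0$. Then $h$ is an unconstrained merit function for the whole solution set, and the starting point is arbitrary.

**Theorem 4.2** *Assume (H), and let $0<\eta\le\beta$. For every $z^0\in\mathcal S^m\times\mathcal S^m$ and all $j\ge1$,*

$$\min_{0\le i\le j}f(z^i)\le K/\sqrt j,$$

*where $K$ depends only on $L,\kappa,\nu,\beta,\theta,\eta,\|\bar z\|,\|z^0\|$ and $h(z^0)$.*

**Proof.** Let $\varepsilon:=\min_{i\le j}f_i$, which we may assume positive, and let $i<j$. The positive constants $c_1,c_2,\dots$ depend only on the listed quantities.

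Lemma 2.3 (b) gives $\lambda_i^2\le2t_0f_i/\eta$. Hence $\|e_i\|^2\le c_1f_i$ by (2.3), and then $f_{i+1}\le c_2f_i$ by (2.2). The inequality (4.2) can be written as $\|e_i\|^2\le2Lf_{i+1}(t_i/t_{i+1}-1)$. Combining these bounds, we get

$$\|e_i\|^2\le c_3f_i\min\{1,\,t_i/t_{i+1}-1\}\le2c_3f_i\log(t_i/t_{i+1}). \tag{4.4}$$

For $l\le j$ put $a_l:=2+\log(\bar\omega t_l/\varepsilon)$. These numbers are nonincreasing, and they are at least $2$ because $\varepsilon\le f_l\le\bar\omega t_l$. The second inequality of Lemma 2.3 (b) gives

$$\lambda_i\ge c_4f_i\big(2+\log(\bar\omega t_i/f_i)\big)\ge2c_4\varepsilon.$$

The function $\xi\mapsto\xi(2+\log(\bar\omega t_i/\xi))^2$ is nondecreasing on $(0,\bar\omega t_i]$. Therefore $\lambda_i^2/f_i\ge c_4^2\varepsilon a_i^2$, and (4.4) yields

$$\frac{\|e_i\|^2}{\lambda_i^2}\le\frac{c_5}\varepsilon\,\frac{a_i-a_{i+1}}{a_i^2}\le\frac{c_5}\varepsilon\left(\frac1{a_{i+1}}-\frac1{a_i}\right).$$

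Summing (4.3) over $i<j$, we obtain

$$\frac{4\theta c_4\,\varepsilon j}L\le\|z^0\|^2+\frac{\Lambda c_5}{2L\varepsilon}.$$

Multiplying by $\varepsilon$ and using $\varepsilon\le\bar\omega t_0$ shows that $\varepsilon^2j$ is bounded as required. □

In particular, (H) implies $\inf f=0$. The infimum need not be attained, as Section 5 shows. The next theorem gives a condition under which it is. For monotone semidefinite linear complementarity problems, the existence assertion is classical [9].

**Theorem 4.3** *Assume (H), and suppose that $\bar x$ and $\bar y$ are positive definite. Then XSDLCP has a solution. Moreover, for $\eta=0$ and every $z^0\in D$, the sequence (4.1) converges to a solution.*

**Proof.** Let $\eta=0$ and $z^0\in D$; note that $0\in D$. We may assume $f_j>0$ for all $j$. Let $r>0$ be the least of the eigenvalues of $\bar x$ and $\bar y$. By Lemma 2.2 (a), $\|z^j-[z^j]_+\|\le\kappa\sqrt{\bar\omega t_0}$. Hence

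$$\beta>\langle J\bar z,z^j\rangle\ge r\|[z^j]_+\|-\kappa\|\bar z\|\sqrt{\bar\omega t_0},$$

so $\{z^j\}$ is bounded.

We use Kurdyka's form of the Łojasiewicz inequality [10]. For a continuously differentiable semialgebraic function $g$ on a bounded open semialgebraic set, there are $c,\delta>0$ and $\vartheta\in[0,1)$ such that $\|\nabla g\|\ge c|g|^\vartheta$ wherever $0<|g|<\delta$. Continuity up to the boundary is not required. Apply this to $h$ on the intersection of $D$ with an open ball containing the iterates. Since $t_j\to0$ by Theorem 4.1, we have $\|\nabla h(z^j)\|\ge ct_j^\vartheta$ for large $j$.

Let $d_j:=\|z^{j+1}-z^j\|=s_j\|\nabla h(z^j)\|/L$. Then

$$s_{j+1}\le s_j+\|\bar z\|d_j=d_j\left(\frac L{\|\nabla h(z^j)\|}+\|\bar z\|\right).$$

By (4.2), $Ld_j^2\le2s_{j+1}(t_j-t_{j+1})$. Thus, for large $j$,

$$d_j\le2(t_j-t_{j+1})\left(c^{-1}t_j^{-\vartheta}+\|\bar z\|/L\right).$$

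The right-hand side is summable because $\int_0^{t_0}\tau^{-\vartheta}d\tau<\infty$. Hence $\{z^j\}$ converges, and $f$ vanishes at the limit. □

## 5. Sharpness results

In this section $\psi=\psi_1$. We first show that the convergence results fail for gradient descent on $f$ itself.

**Proposition 5.1** *There is a solvable XSDLCP with $m=2$, $MN^*=0$ and a positive definite feasible pair that has the following property. For a nonempty open set of starting points, every sequence $z^{j+1}=z^j-\tau_j\nabla f(z^j)$ with $0<\tau_j\le\frac12$ satisfies $f(z^j)\ge\frac1{32}$ for all $j$.*

**Proof.** Let $E:=\mathrm{diag}(1,-1)/\sqrt2$, $Mx:=\mathrm{diag}(0,\mathrm{tr}\,x)$ and $Ny:=-\mathrm{diag}(\langle E,y\rangle,0)$. Let $A$ be the identity, and choose $b$ so that

$$b-Tz=\begin{pmatrix}a&-\gamma\\-\gamma&-X\end{pmatrix},\qquad a:=1-\langle E,y\rangle,\quad X:=\mathrm{tr}\,x,$$

where $\gamma>0$ is fixed below. Since $\mathrm{tr}\,E=0$, we have $MN^*=0$. With $y^*:=\mathrm{diag}(\sqrt2(1+\gamma^2),0)$, the pair $(\mathrm{diag}(0,1),y^*)$ is a solution and $(I,I+y^*)$ is feasible.

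The closed convex cone $\mathcal P:=\{x\mid\|x-\frac12(\mathrm{tr}\,x)I\|\le\frac14\mathrm{tr}\,x\}$ contains $I$ in its interior, and its nonzero elements are positive definite. Put

$$\mathcal U:=\{(x,y)\mid x\in\mathcal P,\ \mathrm{tr}\,x\ge X_0,\ \|y-E/2\|\le\tfrac14\}.$$

This set has nonempty interior. On it, $\frac14\le a\le\frac34$, and so $f\ge a^2/2\ge\frac1{32}$. It remains to choose $\gamma$ and $X_0$ so that $\mathcal U$ is invariant.

Near any $(x,0)$ with $x$ positive definite, $\psi_1$ is analytic and equals $\frac12\|y\|^2+O(\|y\|^3)$. Hence $\nabla_x\psi_1=O(\|y\|^3)$ and $\nabla_y\psi_1=y+O(\|y\|^2)$, uniformly for $x\in\mathcal P$ of trace one. By homogeneity, there is a constant $c_0$, independent of $\gamma$, such that for large $X_0$

$$\|\nabla_x\psi_1\|\le c_0X^{-2},\qquad\|\nabla_y\psi_1-y\|\le c_0X^{-1}\qquad\text{on }\mathcal U.$$

Fix $\gamma$ so large that $\xi I+w\in\mathcal P$ whenever $\xi\ge\gamma^2/5$ and $\|w\|\le c_0$.

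On $\mathcal U$, the matrix $b-Tz$ has exactly one positive eigenvalue $\sigma=a+O(X^{-1})$, with eigenvector $(1,-\gamma/(X+\sigma))$. Thus $\mu:=[b-Tz]_+$ satisfies

$$\mu_{11}=a+O(X^{-1}),\qquad X^2\mu_{22}=a\gamma^2+O(X^{-1}),$$

and $-\nabla p=(\mu_{22}I,\mu_{11}E)$. Write $\tilde y:=y-E/2$. For large $X_0$ we conclude that, on $\mathcal U$,

$$-\nabla_xf\in\mathcal P,\qquad\|\nabla_yf-\tilde y-\langle E,\tilde y\rangle E\|\le\tfrac14.$$

A gradient step therefore keeps $x$ in $\mathcal P$ and does not decrease its trace. The mapping $\tilde y\mapsto\tilde y+\langle E,\tilde y\rangle E$ is self-adjoint with eigenvalues $1$ and $2$. So after a step of size $\tau\le\frac12$, the norm of $\tilde y$ is at most $(1-\tau)/4+\tau/4=\frac14$. □

For the rate, consider the XSDLCP with $m=3$ and the linear constraints

$$x_{22}=0,\quad x_{11}+2x_{23}=1,\quad y_{12}=y_{13}=y_{33}=0,\quad y_{11}-y_{23}=1. \tag{5.1}$$

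They come from the familiar semidefinite program with a positive duality gap; cf. [18]. Regard the six left-hand sides as coordinates in an orthonormal basis of $\mathcal S^3$, and write (5.1) as $Mx-Ny=q$. With $Au:=\mathrm{diag}(u,-u)$ and $b:=\mathrm{diag}(q,-q)$, we have $C=\{q\}$ and $p=\frac12\|Mx-Ny-q\|^2$.

The gradients of the two constraints on $x$ are orthogonal in $\mathcal S^3$ to those of the four constraints on $y$, so $MN^*=0$. The pair $x=y=\mathrm{diag}(1,0,0)$ is feasible. Hence the hypotheses of [14, Theorem 3.2] hold.

**Theorem 5.1** *For the problem (5.1), let $g$ be any real function and $\{z^j\}$ any sequence in its domain such that, for some $c,\sigma>0$ and all $j$,*

$$g(z^j)\ge cf(z^j),\qquad g(z^j)-g(z^{j+1})\ge\sigma\|z^{j+1}-z^j\|^2. \tag{5.2}$$

*Then $\limsup_{j\to\infty}\sqrt j\,g(z^j)>0$. Moreover, for the method (4.1) with $\eta=0$, the sequence $\{\sqrt j\,f(z^j)\}_{j\ge1}$ lies between two positive constants.*

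**Proof.** We first show that there is $\delta_0>0$ with

$$(1+\|z\|)\sqrt{f(z)}\ge\delta_0\qquad\text{for all }z. \tag{5.3}$$

Let $\delta$ denote the left-hand side, and suppose $\delta\le1$. By (2.1), the matrices $X:=x+\phi(z)$ and $Y:=y+\phi(z)$ are positive semidefinite. Expanding $(x+y+\phi(z))^2=x^2+y^2$ gives $XY+YX=\phi(z)^2$.

The pair $(X,Y)$ has norm $O(1+\|z\|)$ and satisfies (5.1) up to errors $O(\sqrt{f(z)})$. Hence

$$X_{23}^2\le X_{22}X_{33}=O(\delta),\qquad Y_{23}^2\le Y_{22}Y_{33}=O(\delta).$$

It follows that $X_{11}$ and $Y_{11}$ are both $1+O(\sqrt\delta)$. On the other hand,

$$X_{11}Y_{11}=\tfrac12(\phi(z)^2)_{11}-X_{12}Y_{12}-X_{13}Y_{13}=O(\delta).$$

All implied constants are absolute, so $\delta$ is bounded away from zero. This proves (5.3).

By (5.2) and the Cauchy-Schwarz inequality,

$$\sum_{2^l\le i<2^{l+1}}\|z^{i+1}-z^i\|\le\big(2^lg(z^{2^l})/\sigma\big)^{1/2}. \tag{5.4}$$

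If $g(z^j)=o(j^{-1/2})$, then (5.4) gives $\|z^j\|=o(j^{1/4})$. By (5.3), $\sqrt j\,f(z^j)\to\infty$, which contradicts $g(z^j)\ge cf(z^j)$.

By Lemma 4.1, the method (4.1) satisfies (5.2) with $g=h$, $c=1/\bar\omega$ and $\sigma=L/(2\bar\omega)$. For $\eta=0$, Theorem 4.1 gives the upper bound on $\sqrt j\,f(z^j)$. With (5.4) it also gives $\|z^j\|=O(j^{1/4})$, and (5.3) then gives the lower bound. □

The second condition in (5.2) holds for gradient methods with the Armijo rule and bounded step sizes. For such methods, no merit function dominating a multiple of $f$ has values of order $o(j^{-1/2})$ on all problems satisfying (H).

## 6. Concluding remark

Feasibility and copositivity were known to make the stationary points of the Fischer-Burmeister merit function solutions of XSDLCP. We have shown that they also allow this nonconvex function, and its implicit Lagrangian counterpart, to be minimized globally at an explicit rate. The method adds a multiple of $(\bar y,\bar x)$ to the gradient.

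The bounds concern the residual $f$. They give no distance to a solution, since by (5.3) a solution need not exist. Theorem 5.1 does not cover methods that violate (5.2), such as momentum methods, and we leave open whether these can do better under (H).
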